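# THE FLOW OF PAYMENTS UNDER OPTIMAL PLAY IN FINITE ZERO-SUM STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

*Introduction.*—Two players move among $N$ positions. At position $k$ they simultaneously select $i$ and $j$ from finite sets, and the second player pays the first $a^k_{ij}$, where $|a^k_{ij}|\le1$. Unless the game stops, the next position is $l$ with probability $q^{kl}_{ij}$, where $\sum_l q^{kl}_{ij}=1$. Both players observe all positions and past choices. We write $k_t$ and $a_t$ for the position and the payment at step $t$.

Shapley¹ proved that if every step has a positive probability of being the last, depending only on $k,i,j$, then the game has a value and stationary optimal strategies. This determines the expected total of the payments under optimal play. It does not say when they are made: optimal play might collect a surplus early and give it back later. We shall show that in long games this does not happen.

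We treat Shapley's stop rule in Theorem 2. In the main result, Theorem 3, the duration is independent of the play but has an arbitrary distribution with finite mean. If $\theta_t$ is the probability that step $t$ is played, then

$$1=\theta_1\ge\theta_2\ge\dots\ge0,\qquad D=\sum_t\theta_t<\infty. \tag{1}$$

We may imagine that the play goes on for ever, with payoff $E\sum_t\theta_ta_t$. Discounted games and games with a fixed number of steps are special cases. As $D\to\infty$, the value per step tends to a limit $v(k_1)$. We prove that there are $b>0$ and $C$, depending only on the arrays $a$ and $q$, such that

$$\Big|\,E\sum_{t\le m}\theta_ta_t-v(k_1)\sum_{t\le m}\theta_t\,\Big|\le CD^{1-b} \tag{2}$$

for **every** law (1), **every** pair of optimal strategies, stationary or not, and **every** $m$.

The qualitative form of (2) is the "constant payoff" property, which Sorin, Venel and Vigeral² established for one-player problems and proposed for games. Catoni, Oliu-Barton and Ziliotto³ proved it for optimal strategies in discounted games. Sorin and Vigeral⁴ treated absorbing games, and Oliu-Barton⁵ treated general weights in absorbing and "smooth" games. For a fixed number of steps, Ragel and Ziliotto⁶ showed that *some* pair of *approximately* optimal strategies has the property. To our knowledge, it was not known for the exactly optimal strategies of the $n$-step game, nor for general games under the general law (1). The power saving in (2) also appears to be new.

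Throughout, $\|\cdot\|$ is the maximum norm, and $C$ denotes constants depending only on $a$ and $q$. We use three standard facts about semialgebraic sets.⁷ Sets defined from them by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $\epsilon>0$ is, near $0$, a convergent power series in a root of $\epsilon$.

*The Value and the Optimal Strategies.*—This section collects facts that are essentially known.⁸ For $u\in\mathbb R^N$, let $Q^k(u)$ be the matrix with entries $\sum_lq^{kl}_{ij}u(l)$. For $0<\lambda\le1$ and $\|u\|\le1$ put

$$A^k(\lambda,u)=\lambda\,(a^k_{ij})+(1-\lambda)Q^k(u),\qquad T(\lambda,u)(k)=\operatorname{val}A^k(\lambda,u),$$

where val is the value of a matrix game. Comparing entries gives

$$\|T(\lambda,u)-T(\mu,w)\|\le(1-\lambda)\|u-w\|+2|\lambda-\mu|. \tag{3}$$

We consider only steps with $\theta_t>0$, and set

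$$D_t=\sum_{r\ge t}\theta_r,\qquad \lambda_t=\theta_t/D_t .$$

Deleting the steps after the $n$th changes every payoff by at most $D_{n+1}$. Backward induction and a passage to the limit therefore show that the game with weights $\theta_t,\theta_{t+1},\dots$ has a value vector $D_tu_t$, where $\|u_t\|\le1$ and

$$u_t=T(\lambda_t,u_{t+1}). \tag{4}$$

If there is a last step $t$, then $\lambda_t=1$ and we put $u_{t+1}=u_t$. A player obtains an optimal strategy by playing optimally in $A^{k_t}(\lambda_t,u_{t+1})$ at each step $t$.

The weight sequences starting at $t$ and at $t+1$ differ in total by $\sum_{r\ge t}(\theta_r-\theta_{r+1})=\theta_t$. Hence $\|D_tu_t-D_{t+1}u_{t+1}\|\le\theta_t$, and so

$$\|u_t-u_{t+1}\|\le2\lambda_t. \tag{5}$$

Let $v_\lambda$ be the fixed point of $T(\lambda,\cdot)$. It is bounded and semialgebraic in $\lambda$, and so has a limit $v$ at $0$, as Bewley and Kohlberg⁹ observed. Its expansion near $0$, together with (3) away from $0$, gives an $\alpha\in(0,\frac12]$ such that

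$$\|v_\lambda-v_\mu\|\le C|\lambda^\alpha-\mu^\alpha|\qquad(0<\lambda,\mu\le1).$$

Since $1-\lambda_t=D_{t+1}/D_t$, iterating (3) and (4) yields

$$D_t\|u_t-v_{\lambda_t}\|\le C\sum_{r\ge t,\ \theta_{r+1}>0}D_{r+1}\,|\lambda_{r+1}^\alpha-\lambda_r^\alpha| .$$

The $r$th term of the sum is at most

$$(\theta_r^\alpha-\theta_{r+1}^\alpha)D_t^{1-\alpha}+\theta_t^\alpha\int_{D_{r+1}}^{D_r}\alpha\xi^{-\alpha}\,d\xi .$$

The sum is therefore at most $2\theta_t^\alpha D_t^{1-\alpha}$, and we obtain

$$\|u_t-v\|\le C\lambda_t^\alpha. \tag{6}$$

Define the *defect* of mixed choices $x,y$ in a matrix game $A$ by

$$\delta(A;x,y)=\sum_ix_i\,|(Ay)_i-\operatorname{val}A|+\sum_jy_j\,|(xA)_j-\operatorname{val}A| .$$

It is at least $|xAy-\operatorname{val}A|$, and it vanishes when $x$ and $y$ are both optimal. Given two behavior strategies, let $\delta_t$ be the defect in $A^{k_t}(\lambda_t,u_{t+1})$ of the mixed choices they prescribe at step $t$. Summing conditional expectations gives

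$$\Big|\,E\sum_{t<m}\theta_ta_t+D_m\,Eu_m(k_m)-D\,u_1(k_1)\Big|\le E\sum_{t<m}D_t\delta_t. \tag{7}$$

*If both strategies are optimal, then $\delta_t=0$ almost surely.* Indeed, the strategies form a saddle point. After any history of positive probability, their continuations form a saddle point of the remaining game, since otherwise one player could gain by changing his play after that history alone. The continuations are thus optimal. Suppose the first player's continuation begins with $x$, and write $A=A^{k_t}(\lambda_t,u_{t+1})$. By choosing $j$ and then playing optimally, the opponent holds him to $D_t(xA)_j$. Hence $x$ is optimal in $A$, and similarly so is $y$.

*Construction of an Almost Harmonic Vector.*—Let $B^k(u)$ be the matrix obtained by subtracting $u(k)$ from each entry of $Q^k(u)$. Then $xB^k(u)y$ is the expected change of $u$ in one step from $k$.

Under optimal play the expected change of the value vector is of order $\lambda_t$. Over the whole game this can accumulate to a quantity of order 1. We shall correct the value vector slightly so that its expected change has smaller order. The correction must depend on the vector in a Lipschitz manner, because $u_t$ moves with $t$.

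For $\epsilon>0$ put

$$\Delta_\epsilon(B;x,y)=\sum_ix_i\big(|(By)_i|-\epsilon\big)^++\sum_jy_j\big(|(xB)_j|-\epsilon\big)^+ .$$

It is immediate that

$$\Delta_\epsilon(B;x,y)\le\delta(A;x,y)\quad\text{if}\quad |A_{ij}-\operatorname{val}A-B_{ij}|\le\epsilon\ \text{ for all } i,j. \tag{8}$$

We shall need the following theorem of Fefferman and Shvartsman.¹⁰

> Let a nonempty compact convex set $K(\zeta)\subset\mathbb R^N$ be given for each point $\zeta$ of a metric space. Suppose that on every subset of at most $2^{N+1}$ points there is a selection $h(\zeta)\in K(\zeta)$ with Lipschitz constant at most 1. Then there is a selection on the whole space with Lipschitz constant at most $\gamma$, where $\gamma$ depends only on $N$.

THEOREM 1. *There are constants $c\in(0,1]$ and $C$, depending only on $q$, such that for every $\epsilon>0$ some map $H:[-1,1]^N\to\mathbb R^N$ satisfies*

$$\|H(u)-u\|\le C\epsilon^c, \tag{9}$$

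$$\|H(u)-H(w)\|\le C\big(\|u-w\|+\epsilon^{1+c}\big), \tag{10}$$

$$|xB^k(H(u))y|\le C\epsilon^{1+c}+4\Delta_\epsilon(B^k(u);x,y) \tag{11}$$

*for all $u,w$, all positions $k$, and all mixed choices $x,y$ at $k$.*

*Proof:* For $\epsilon$ bounded away from $0$ the identity map will do, so we consider small $\epsilon$. Let $Z$ be the set of quadruples $\zeta=(u,k,x,y)$ with $\|u\|\le1$. For $\eta>0$, let $K_{\epsilon,\eta}(\zeta)$ be the compact convex set of vectors $h$ such that

$$\|h-u\|\le\eta,\qquad |xB^k(h)y|\le\epsilon\eta+4\Delta_\epsilon(B^k(u);x,y).$$

Put $n=2^{N+1}$. Say that $\eta$ *suffices for* $\epsilon$ if, for all $\zeta_1,\dots,\zeta_n\in Z$, there are $h_p\in K_{\epsilon,\eta}(\zeta_p)$ with

$$\|h_p-h_r\|\le2\|u^{(p)}-u^{(r)}\|+\epsilon\eta\qquad(1\le p,r\le n),$$

where $u^{(p)}$ is the first component of $\zeta_p$. This is a semialgebraic condition on $(\epsilon,\eta)$, and it persists when $\eta$ is increased.

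We claim that each fixed $\eta>0$ suffices for all small $\epsilon$. If not, it fails on an interval $(0,\epsilon_0)$, and we can select semialgebraic curves $\zeta_1(\epsilon),\dots,\zeta_n(\epsilon)$ that exhibit the failure. Their positions are constant near $0$.

For a bounded semialgebraic function $f(\epsilon)$, write $\dot f=\epsilon\,df/d\epsilon$. Then, as $\epsilon\to0$,

$$\dot f\to0,\qquad |\dot f|\le2|f|+o(\epsilon),\qquad |f-\dot f|\le2(|f|-\epsilon)^++o(\epsilon). \tag{12}$$

To see this, let $f\not\equiv0$ have leading exponent $\rho\ge0$, so that $\dot f/f\to\rho$. The first statement follows. The second follows from this limit if $\rho\le1$, and from $\dot f=o(\epsilon)$ if $\rho>1$. For the third, if $\rho<1$ then $|f|/\epsilon\to\infty$ and $(f-\dot f)/f\to1-\rho$. If $\rho\ge1$, the term in $\epsilon^1$ cancels and $f-\dot f=o(\epsilon)$.

Along each of the $n$ curves take

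$$h=u-\dot u .$$

By (12), $\|h-u\|\to0$ and $\|h_p-h_r\|\le2\|u^{(p)}-u^{(r)}\|+o(\epsilon)$. Now fix one curve, and put $B=B^k(u)$, $g=xBy$ and $\Delta=\Delta_\epsilon(B;x,y)$. Since $B^k$ is linear in $u$, the product rule gives

$$xB^k(h)y=(g-\dot g)+\dot xBy+xB\dot y .$$

By convexity $(|g|-\epsilon)^+\le\Delta$, so the first term is at most $2\Delta+o(\epsilon)$ in absolute value. Using (12) and $|(By)_i|\le2$, we also have

$$|\dot x_i(By)_i|\le\epsilon|\dot x_i|+|\dot x_i|\big(|(By)_i|-\epsilon\big)^+\le2x_i\big(|(By)_i|-\epsilon\big)^++o(\epsilon),$$

and likewise for $\dot y_j(xB)_j$. Altogether

$$|xB^k(h)y|\le4\Delta+o(\epsilon).$$

So for small $\epsilon$ the vectors $h_p$ meet all the requirements. This contradiction proves the claim.

The infimum of the numbers $\eta$ that suffice for $\epsilon$ is therefore a semialgebraic function tending to $0$. Consequently there is a $c\in(0,1]$ such that $\epsilon^c$ suffices for all small $\epsilon$.

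Fix such an $\epsilon$. Make $Z$ a metric space by placing distinct points at distance $2\|u-u'\|+\epsilon^{1+c}$. The quoted theorem gives a $\gamma$-Lipschitz selection $h(\zeta)\in K_{\epsilon,\epsilon^c}(\zeta)$. Choose any $(k_0,x_0,y_0)$ and define $H(u)=h(u,k_0,x_0,y_0)$. Then (9) and (10) hold. Moreover $\|H(u)-h(u,k,x,y)\|\le\gamma\epsilon^{1+c}$ for all $k,x,y$, which gives (11). ∎

This is already enough for Shapley's stop rule. Suppose that after the choices $i,j$ at $k$ the game stops with probability $s^k_{ij}$, where $0<s\le s^k_{ij}\le S$. Let $\phi$ be its value vector and $\nu$ the last step played. Let $k_{\nu+1}$, drawn according to $q$, be the position to which the play would have moved.

THEOREM 2. *With $c$ and $C$ depending only on $q$, every pair of optimal strategies in this game satisfies, for all $m$,*

$$\Big|\,E\sum_{t\le\min(m,\nu)}a_t-E\big[\phi(k_{\nu+1})\,\mathbf 1_{\nu\le m}\big]\Big|\le C\,\frac{S^{1+c}}{s^2}. \tag{13}$$

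Thus the payments received in any initial period match, in expectation, the value forfeited by stopping in that period. The natural scale of both terms is $1/s$, and the error is $O(s^{c-1})$ when $S/s$ is bounded.

*Proof:* Put $u=s\phi$, so that $\|u\|\le1$. By Shapley's theorem, the matrix with entries $s\,a^k_{ij}+(1-s^k_{ij})Q^k(u)_{ij}$ has value $u(k)$. The argument following (7) shows that the mixed choices used in optimal play are almost surely optimal in this matrix.

Apply (8) and Theorem 1 with $\epsilon=2S$. At each step played, the conditional expected change of $H(u)$ is at most $CS^{1+c}$ in absolute value. Put $n=\min(m,\nu)$. Since $En\le1/s$, summing over the steps and using (9) gives

$$|E\phi(k_{n+1})-\phi(k_1)|\le C\big(S^c/s+S^{1+c}/s^2\big)\le CS^{1+c}/s^2 .$$

Optimality also gives

$$E\sum_{t\le n}a_t+E\big[\phi(k_{m+1})\mathbf 1_{\nu>m}\big]=\phi(k_1).$$

Together these yield (13). ∎

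*Regularity of the Recursion.*—Under a general law (1), the vector $H(u_t)$ changes with time, and its changes must be added up. The bound (5) is too weak for this purpose. We improve it over longer intervals by using the geometry of the maximum norm.¹¹

LEMMA. *Let $0<\beta<1$ and $w_0,\dots,w_L\in\mathbb R^N$. Put $f(t,\ell)=\|w_{t+\ell}-w_t\|$ for $t\ge0$, $\ell\ge1$, $t+\ell\le L$. Suppose that, for some $\mu,R,\eta\ge0$,*

$$f(t,1)\le2\mu,\qquad f(t,\ell)\le R,\qquad f(t,\ell)\le f(r,\ell)+\eta\ell\quad(r\le t).$$

*Then, with $C'$ depending only on $N$ and $\beta$,*

$$f(t,\ell)\le C'(\ell/t)^\beta\big(R+\eta L+\mu L^\beta\big)\qquad(t\ge1). \tag{14}$$

*Proof:* By strict concavity we can choose $K>1$ so large that

$$\omega=\Big(1-\frac1K\Big)^{-\beta}\Big[\Big(1+\frac1{8N}\Big)^\beta+\Big(1-\frac1{8N}\Big)^\beta\Big]<2 .$$

Let $M$ be the maximum of $(t/\ell)^\beta f(t,\ell)$, and fix a pair $(t,\ell)$ attaining it. If $t\le K\ell$, then $M\le KR$. If $\ell<4N$, then $M\le8N\mu L^\beta$.

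In the remaining case put $\sigma=\lfloor\ell/4N\rfloor$, and consider the $2N+1$ vectors

$$w_{r+\ell}-w_r,\qquad r=t,\ t-\sigma,\ \dots,\ t-2N\sigma .$$

Here $r\ge t(1-1/K)$, and each vector has norm at least $f(t,\ell)-\eta\ell$. Two of them, with indices $r$ and $r+d$, attain their norms in the same coordinate and with the same sign. We have $\ell/8N\le d\le\ell/2$. The sum of these two vectors can be rearranged as

$$(w_{r+d+\ell}-w_r)+(w_{r+\ell}-w_{r+d}).$$

By the definition of $M$, it follows that

$$2f(t,\ell)-2\eta\ell\le f(r,\ell+d)+f(r+d,\ell-d)\le M\,\frac{(\ell+d)^\beta+(\ell-d)^\beta}{t^\beta(1-1/K)^\beta}\le\omega f(t,\ell).$$

Hence $f(t,\ell)\le2\eta\ell/(2-\omega)$, and so $M\le2\eta L/(2-\omega)$. In all three cases (14) follows. ∎

*The Flow of Payments.*—We return to an arbitrary law (1). We shall construct nonrandom vectors $h_t$ close to $v$, and numbers $e_t\ge0$ with small sum, such that

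$$|xQ^k(h_{t+1})y-h_t(k)|\le e_t+4\,\delta\big(A^k(\lambda_t,u_{t+1});x,y\big) \tag{15}$$

for all $k,x,y$, whenever $\theta_{t+1}>0$. With $\alpha$ from (6) and $c$ from Theorem 1, fix

$$\kappa=\tfrac14\min(\alpha,c),\qquad \beta=1-\tfrac12\kappa,\qquad b=\tfrac18c\kappa .$$

First divide the steps into *cells*. For integers $I$ and $J\ge0$, the cell $(I,J)$ is the interval of steps on which

$$2^I\le D_t<2^{I+1},\qquad 2^{-J-1}<\theta_t\le2^{-J}.$$

For this cell put $\mu=\min(1,2^{-I-J})$. The cell contains at most $4/\mu$ steps, and $\lambda_t\le\mu$ on it. If the cell is nonempty, then $2^{-I-J}\le2$. Since $\theta_t$ and $1/D_t$ are monotone, the total variation of $\lambda_t$ on the cell is at most $2\mu$.

Next cut the cell into intervals, called *blocks*, on each of which $\lambda_t$ has variation at most $\mu^{1+\kappa}$. Making each block in turn as long as possible, we obtain at most $1+2\mu^{-\kappa}$ blocks. Put

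$$\ell=\lceil\mu^{-c/4}\rceil,\qquad \epsilon=6\mu\ell,$$

and let $H$ be the map of Theorem 1 for this $\epsilon$.

Consider a block $\{t_1-L,\dots,t_1\}$. Number its value vectors backwards, $w_r=u_{t_1-r}$ for $0\le r\le L$, and define

$$h_{t_1-r}=H\big(w_{\ell\lfloor r/\ell\rfloor}\big).$$

By (5) and (9), $\|h_t-u_t\|\le C\epsilon^c+2\mu\ell$ on the block.

Suppose that $t$ and $t+1$ both lie in the block, and let $u^*$ be the vector used in defining $h_{t+1}=H(u^*)$. By (5), both $u_t$ and $u_{t+1}$ lie within $2\mu\ell$ of $u^*$. Hence the entries of $A^k(\lambda_t,u_{t+1})$, diminished by the value $u_t(k)$, differ from those of $B^k(u^*)$ by at most $2\mu+4\mu\ell\le\epsilon$. By (8) and (11), inequality (15) holds with

$$e_t=C\epsilon^{1+c}+\|h_{t+1}-h_t\| .$$

If instead $t$ is the last step of a block, then (4) shows that (15) holds with

$$e_t=2\lambda_t+\|h_t-u_t\|+\|h_{t+1}-u_{t+1}\| .$$

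In this case we charge the last term to the block of $t+1$. All other terms are charged to the block of $t$.

To estimate the charges, apply the Lemma to $w_0,\dots,w_L$. Its first hypothesis is (5), and its second holds with $R=C\mu^\alpha$ by (6). For the third, (3) and (4) give

$$f(r+1,p)\le f(r,p)+2|\lambda_{t_1-r-1}-\lambda_{t_1-r-1-p}|$$

for every lag $p$. When these inequalities are summed over $r$, each difference of consecutive $\lambda$'s is counted at most $p$ times. We may therefore take $\eta=2\mu^{1+\kappa}$. Thus (14) gives

$$\sum_{n\ge0,\ (n+1)\ell\le L}f(n\ell,\ell)\le2\mu\ell+C(L/\ell)^{1-\beta}\big(\mu^\alpha+\mu^{1+\kappa}L+\mu L^\beta\big).$$

Together with (10) and $L\le4/\mu$, this bounds the total charge of the block by

$$C\big(\epsilon^c+\mu\ell+\mu^{\alpha+\beta-1}\big)+CL\big(\epsilon^{1+c}+\mu^{\beta+\kappa}+\mu\ell^{\beta-1}\big). \tag{16}$$

Now $\epsilon\le12\mu^{1-c/4}$. Each term in the first parenthesis is therefore $O(\mu^{3\kappa})$. The terms in the second are $O(\mu^{1+c/2})$, $\mu^{1+\kappa/2}$ and $O(\mu^{1+b})$. A cell has $O(\mu^{-\kappa})$ blocks, of total length at most $4/\mu$, so its total charge is at most $C\mu^b$.

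The errors $e_t$ with $t<m$ are charged only to cells meeting $\{1,\dots,m\}$. These cells have $J\ge0$ and $2^{I+1}>D_m$. Summing $2^{-(I+J)b}$ over such pairs, and using (6) and (9) at step $m$, we find

$$\sum_{t<m}e_t\le CD_m^{-b},\qquad \|h_m-v\|\le CD_m^{-b}\qquad(\theta_m>0). \tag{17}$$

We can now prove the main result, in a form that applies to arbitrary strategies.

THEOREM 3. *For each finite game $(a,q)$ there are $b>0$ and $C$ with the following properties. Take any law* (1), *any starting position, and any pair of behavior strategies, with defects $\delta_t$. Then there is a martingale $Y_t$ such that, almost surely,*

$$|v(k_t)-Y_t|\le CD_t^{-b}+4\sum_{r<t}\delta_r\qquad(\theta_t>0), \tag{18}$$

*and for every $m$,*

$$\Big|\,E\sum_{t\le m}\theta_ta_t-v(k_1)\sum_{t\le m}\theta_t\,\Big|\le CD^{1-b}+5\,E\sum_{t\le m}D_t\delta_t. \tag{19}$$

*If both strategies are optimal, the defects vanish almost surely, and* (2) *holds.*

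*Proof:* Let $\mathcal F_t$ be the history up to the arrival at $k_t$, and put

$$Y_t=h_t(k_t)-\sum_{r<t}E\big[h_{r+1}(k_{r+1})-h_r(k_r)\mid\mathcal F_r\big].$$

This is a martingale, and (18) follows from (15) and (17).

If $\theta_m>0$, taking expectations in (18) gives

$$|Ev(k_m)-v(k_1)|\le CD_m^{-b}+4E\sum_{t<m}\delta_t .$$

By (6), $\|u_m-v\|\le CD_m^{-b}$. Since $D_m\le D_t\le D$ for $t<m$, we obtain

$$D_m\,|Eu_m(k_m)-v(k_1)|\le CD^{1-b}+4E\sum_{t<m}D_t\delta_t .$$

If $D_m=0$, this term is simply absent from (7). Also $D\|u_1-v\|\le CD^{1-b}$. Substituting these bounds in (7) and replacing $m$ by $m+1$ gives (19). The last assertion was proved after (7). ∎

*Examples and Applications.*—1. In the game with exactly $n$ steps, every pair of optimal strategies satisfies

$$\Big|E\sum_{t\le m}a_t-m\,v(k_1)\Big|\le Cn^{1-b}\qquad(m\le n).$$

The expected average payment therefore tends to $v(k_1)$ on every run of consecutive steps that is long compared with $n^{1-b}$. This applies in particular to the strategies produced by backward induction.

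2. With $\theta_t=(1-s)^{t-1}$ we recover the discounted constant payoff theorem,³ with an error $O(s^b)$ after normalization. The same constants serve when the discounted game is cut off at any step. The idea of differentiating in the discount rate, and using $\lambda\,dv_\lambda/d\lambda\to0$, comes from that paper. Theorem 1 makes such a differentiation available at all vectors simultaneously.

3. Suppose that optimal play is interrupted at an unforeseen, independent random time. Averaging (2) over $m$ shows that the expected gain is $v(k_1)$ times the expected number of steps actually played, within $CD^{1-b}$. For instance, a pair that is optimal for the constant stop probability $s\to0$ still earns $v(k_1)+o(1)$ per step when the true stop probability is $s'$, provided $s\le s'=o(s^{1-b})$.

4. The exponent $b$ must depend on the game. Consider the familiar $r\times r$ absorbing game¹² in which $i=j$ leads to the payment 1 now and for ever, $i>j$ leads to the payment 0 now and for ever, and $i<j$ pays 0 and leaves the position unchanged. Probabilities proportional to $1,\lambda^{1/r},\dots,\lambda^{(r-1)/r}$, taken in reverse order for the second player, equalize the matrix. They give

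$$v_\lambda=\frac{1-\lambda^{1/r}}{1-\lambda}.$$

Letting $m\to\infty$ in (2), we see that $b\le1/r$. We do not claim that our proof finds the best exponent for a given game.

5. It is not enough that one player is optimal and the other makes a best reply. In the $n$-step Big Match,¹³ the optimal first player takes his absorbing action with probability $1/(r+1)$ when $r$ steps remain. Let the opponent always use the column that pays 1 before absorption and 0 from absorption onward. The total is then the value $n/2$, but the expected payment at step $t$ is $1-t/(n+1)$. For strategies that are only approximately optimal, we assert nothing beyond (18) and (19).

---

¹ Shapley, L. S., "Stochastic games," *Proc. Nat. Acad. Sci.*, **39**, 1095–1100 (1953), Theorems 1 and 2.

² Sorin, S., Venel, X., and Vigeral, G., "Asymptotic properties of optimal trajectories in dynamic programming," *Sankhyā A*, **72**, 237–245 (2010).

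³ Catoni, O., Oliu-Barton, M., and Ziliotto, B., "Constant payoff in zero-sum stochastic games," *Ann. Inst. H. Poincaré Probab. Statist.*, **57** (2021).

⁴ Sorin, S., and Vigeral, G., "Limit optimal trajectories in zero-sum stochastic games," *Dyn. Games Appl.*, **10** (2020).

⁵ Oliu-Barton, M., "Weighted-average stochastic games with constant payoff," *Operational Research*, **22** (2022).

⁶ Ragel, T., and Ziliotto, B., "Constant payoff property in zero-sum stochastic games with a finite horizon," arXiv preprint (2024).

⁷ Bochnak, J., Coste, M., and Roy, M.-F., *Real Algebraic Geometry*, Springer, 1998; van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge, 1998.

⁸ For the recursion, and for the bounded variation argument leading to (6), see Neyman, A., "Stochastic games and nonexpansive maps," in *Stochastic Games and Applications*, Kluwer, 2003, pp. 397–415; Neyman, A., and Sorin, S., *Int. J. Game Theory*, **39**, 29–52 (2010); Ziliotto, B., *ibid.*, **45**, 353–374 (2016).

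⁹ Bewley, T., and Kohlberg, E., *Math. Oper. Res.*, **1**, 197–208 (1976).

¹⁰ Fefferman, C., and Shvartsman, P., "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, **28**, 1641–1705 (2018), Theorem 1.1.

¹¹ Sorting differences by the coordinate that attains the norm is a device from the study of periodic points of nonexpansive maps; see Sine, R., *Proc. Amer. Math. Soc.*, **109**, 331–336 (1990). Testing against a concave modulus is familiar from Ishii, H., and Lions, P.-L., *J. Differential Equations*, **83**, 26–78 (1990).

¹² Compare Kohlberg, E., *Ann. Statist.*, **2**, 724–738 (1974).

¹³ Blackwell, D., and Ferguson, T. S., *Ann. Math. Statist.*, **39**, 159–163 (1968). See also ref. 2.
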